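\documentclass{svmult}

\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title*{Testing Higher-Order Integral Inequalities\\
on Time Scales with Broken Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle


\begin{abstract}
We consider two even convex Lagrangians on an arbitrary time scale,
both vanishing at the origin. The first depends on shifted delta
derivatives up to order $r$ and grows at least linearly in the highest
one; the second is of lower order. We prove that if the first
functional dominates the second on extremals with at most two corners
(approximate extremals, when minima are not attained), then it does so
on all admissible variations, after a dilation that depends only on
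$r$ and on the number of unknowns.
\end{abstract}


\section{Introduction}

Variational problems on time scales (the notation is recalled in
Section~\ref{sec:2}) were first studied by Bohner \cite{B} and by
Hilscher and Zeidan \cite{HZ}. Ferreira and Torres \cite{FT} passed to
problems of order $r$,
\begin{equation}
\label{P}
\int_a^b L\left(t,y^{\sigma^r}(t),y^{\sigma^{r-1}\Delta}(t),\ldots,
y^{\Delta^r}(t)\right)\Delta t\longrightarrow\min, \tag{P}
\end{equation}
where $y(t)\in\R^n$ and $y,\ldots,y^{\Delta^{r-1}}$ are given at both
ends (our $b$ is their $\rho^{r-1}(b)$). They obtained the
Euler-Lagrange equation when $\sigma$ is affine, so that $\sigma$ and
$\Delta$ commute up to a constant factor. The nabla version is in
\cite{MT}, and problems without shifts are treated on arbitrary time
scales in \cite{FMT}.

An Euler-Lagrange equation only selects candidates. Global minimality
is an integral inequality that must hold for every admissible
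variation $\eta$, a point of view used in \cite{BFT}. For a Lagrangian
written as a difference $L-\Lambda$, the zero function is a minimizer
exactly when
\begin{equation}
\label{ineq}
\cN[\eta]:=\int_a^b\Lambda(t,\eta^{\sigma^r},\ldots,
\eta^{\sigma\Delta^{r-1}})\Delta t\leq
\cL[\eta]:=\int_a^bL(t,\eta^{\sigma^r},\ldots,\eta^{\Delta^r})\Delta t .
\end{equation}
The weighted inequalities of Hardy, Wirtinger and Rellich have this
form. Here we ask whether \eqref{ineq} can be decided by looking only
at the extremals of $L$.

For scalar first-order problems on the real line there are classical
criteria of this kind. They are due to Muckenhoupt \cite{Mu} for one
boundary condition, to Gurka (see \cite{OK}) for two, to Oinarov
\cite{O} when $L$ has a term of order zero, and to Bloom and Kerman
\cite{BK} for Orlicz integrands. The general tool in this setting is
Maz'ya's truncation at dyadic levels \cite{Ma}, which is not available
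for $r\geq2$. In higher order, Stepanov \cite{S} characterized the
two-weight inequality with all boundary conditions at one end, and
Kufner and Sinnamon \cite{KSin} treated certain overdetermined
conditions. For the $2r$ conditions of \eqref{P}, Kufner and Simader
\cite{KSim} found conditions that are sufficient and in part
necessary, and Nasyrova and Stepanov \cite{NS} settled the quadratic
case with $r=2$. Related quadratic results are those of Rychkov
\cite{R} on Volterra operators with degenerate kernels and the matrix
Carleson embedding theorem of Culiuc and Treil \cite{CT}.

We give an answer that requires neither homogeneity nor any restriction
on the time scale. Let $L$ and $\Lambda$ be convex and even in the
derivatives and zero at the origin, and let $L$ grow at least linearly
in $\eta^{\Delta^r}$. Theorem~\ref{thm:test} shows that
\[
\begin{gathered}
\cN[\zeta]\leq\cL[\zeta]\quad
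\mbox{for the extremals $\zeta$ of $L$ with at most two corners}\\
\Longrightarrow\quad
\cN[\eta/C]\leq\cL[\eta]\quad\mbox{for all admissible variations $\eta$},
\end{gathered}
\]
where $C$ \emph{depends only on $r$ and $n$}. If minima are not
attained, approximate extremals are used. The Lagrangians need only be
measurable in $t$. They may couple the derivatives and grow at a
different rate in each of them, and $L$ may take the value $+\infty$.
We know of no published result of this generality, even for $\T=\R$ or
$\T=\mathbb{Z}$. Examples show that one corner is not enough and that
evenness cannot be omitted. Our value of $C$ is large, and we do not
try to optimize it.

The proof rests on a substitute for truncation
(Theorem~\ref{thm:dec}). On any finite set of times, the state of a
variation is a bounded combination of the states of broken extremals
whose total action is controlled by that of the variation. Several
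known ideas enter. Averaging cut-offs over many layers goes back to
De~Giorgi (see \cite{DM}), and the removal of one trajectory is a form
of the classical reduction of order. The induction was suggested by
arguments for graphs of bounded pathwidth \cite{AFGN,LS}, and the
conclusion is close in spirit to convex body domination \cite{NPTV}.

In Section~\ref{sec:2} we fix the notation and prove two lemmas that
replace the commutation of $\sigma$ and $\Delta$. Section~\ref{sec:3}
contains the two theorems, their consequences for weighted Hardy
inequalities, and the examples.


\section{Basic Definitions and Results on Time Scales}
\label{sec:2}

We use the notation of \cite{BP}. Thus $\T$ is a nonempty closed subset
of $\R$, $\sigma(t)=\inf\{s\in\T:s>t\}$, $\mu(t)=\sigma(t)-t$, and
$f^{\sigma^j}=f\circ\sigma^j$. We fix $a<b$ in $\T$, and intervals are
understood to be intersected with $\T$. Points to the right of $b$ only
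serve to evaluate shifts. We assume that $\T$ is unbounded above,
appending isolated points if necessary. Nothing else is assumed about
$\T$.

Let $D=\{t\in[a,b):\sigma(t)=t\}$. Integrals are Lebesgue delta
integrals, and $\int_s^t$ is taken over $[s,t)$. The delta measure is
Lebesgue measure on the right-dense points and gives the mass $\mu(t)$
to a right-scattered point $t$. Equivalently, a delta integral is the
Lebesgue integral of the function extended to each gap $(t,\sigma(t))$
by its value at $t$ \cite{CV}. The words ``almost everywhere'' and the
norms $\|\cdot\|_p$ on $[a,b)$ refer to this measure, and $p'$ is the
exponent conjugate to $p$.

We write $g\in AC^i$ if there are functions $g_0=g,g_1,\ldots,g_i$ on
$[a,\infty)$, the last one locally integrable, such that
\begin{equation}
\label{AC}
g_l(t)=g_l(a)+\int_a^tg_{l+1}(s)\Delta s,\qquad 0\leq l<i.
\end{equation}
Then $g_l=g^{\Delta^l}$, everywhere if $l<i$ and almost everywhere if
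$l=i$.

On a general time scale the shift of a differentiable function need
not be differentiable. We therefore require the existence of those
shifted derivatives that occur in the Lagrangians. Fix a set $S$ with
$\{0,r\}\subset S\subset\{0,\ldots,r\}$. The full problem \eqref{P}
corresponds to $S=\{0,\ldots,r\}$.

\begin{definition}
An \emph{admissible variation} is a function
$\eta:[a,\infty)\to\R^n$ such that $\eta^{\sigma^{r-i}}\in AC^i$ for
all $i\in S$, $\eta^{\Delta^l}(a)=0$ for $0\leq l<r$, and $\eta=0$ on
$[b,\infty)$. These functions form a vector space $\cV$. We put
\[
u_i[\eta]=\eta^{\sigma^{r-i}\Delta^i},\qquad
u[\eta]=(u_i[\eta])_{i\in S}.
\]
The \emph{state} $J_\tau\eta$ of $\eta$ at $\tau$ is the list of the
vectors
\[
\eta^{\sigma^j}(\tau)\quad(0\leq j<r),\qquad
\eta^{\sigma^{r-i}\Delta^l}(\tau)\quad(i\in S,\ 1\leq l<i).
\]
\end{definition}

The state has at most $nr(r+1)/2$ scalar components, and it contains
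$\eta^{\Delta^l}(\tau)$ for all $l<r$.

\begin{remark}
Membership in $\cV$ may impose hidden constraints. For instance,
continuity of $\eta^\sigma$ forces $\eta^\Delta$ to vanish at each
point that is left-dense and right-scattered. We never have to describe
these constraints, because the next two lemmas hold whatever they are.
\end{remark}

\begin{lemma}
\label{lem:glue}
Let $\eta,\zeta\in\cV$, $\tau\in[a,b]$ and $J_\tau\eta=J_\tau\zeta$.
The function equal to $\eta$ on $[a,\tau)$ and to $\zeta$ on
$[\tau,\infty)$ belongs to $\cV$. Its states, and almost everywhere its
derivatives $u_i$, are those of $\eta$ on $[a,\tau)$ and those of
$\zeta$ on $[\tau,\infty)$.
\end{lemma}

\begin{proof}
By linearity we may take $\zeta=0$. Let $\chi$ be the indicator of
$[a,\tau)$. We claim that
$(\chi\eta)^{\sigma^j}=\chi\,\eta^{\sigma^j}$ for $0\leq j\leq r$. This
is clear at $t$ if $t\geq\tau$ or if $\sigma^j(t)<\tau$. In the
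remaining case $t<\tau\leq\sigma^j(t)$. Since $\sigma$ cannot jump over
$\tau$, we then have $\sigma^j(t)=\sigma^m(\tau)$ for some $m<j$, and
both sides vanish because $J_\tau\eta=0$.

Now let $g=\eta^{\sigma^{r-i}}$ with $i\in S$. As $g_l(\tau)=0$ for
$l<i$, the functions $\chi g_0,\ldots,\chi g_i$ satisfy \eqref{AC}. All
the assertions follow.
\hfill $\Box$
\end{proof}

\begin{lemma}
\label{lem:low}
Let $\eta\in\cV$, $i\in S$ and $i<r$.
\begin{enumerate}
\item If $t$ is right-scattered and $J_{\sigma(t)}\eta=0$, then
$u_i[\eta](t)=0$.
\item $u_i[\eta]=\eta^{\Delta^i}$ almost everywhere on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=\eta^{\sigma^{r-i}}$. In the first case
$g(t)=\eta^{\sigma^{r-i-1}}(\sigma(t))=0$, and $g_l(\sigma(t))=0$ for
$l<i$. The identity $\mu(t)g_{l+1}(t)=g_l(\sigma(t))-g_l(t)$ gives
successively $g_1(t)=\cdots=g_i(t)=0$.

For the second assertion, note that $g=\eta$ on $D$. Suppose that $l<i$
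and that $g_l-\eta^{\Delta^l}$ vanishes almost everywhere on $D$.
Extended affinely over the gaps, this difference is absolutely
continuous on a real interval, so its derivative vanishes almost
everywhere on its zero set. Hence $g_{l+1}=\eta^{\Delta^{l+1}}$ almost
everywhere on $D$, and we conclude by induction.
\hfill $\Box$
\end{proof}


\section{Main Results}
\label{sec:3}

Let $L(t,u)\in[0,\infty]$ and $\Lambda(t,u)\in[0,\infty)$, where
$u=(u_i)_{i\in S}$, be jointly measurable (delta measurable sets in
$t$, Borel sets in $u$). Throughout this section we assume:
\begin{description}
\item[(C)] $L$ and $\Lambda$ are convex and even in $u$ and vanish at
$u=0$, and $\Lambda$ does not depend on $u_r$.
\end{description}
Here ``even'' refers only to the change $u\mapsto-u$. In
Theorem~\ref{thm:test} we also use:
\begin{description}
\item[(G)] either $D$ has measure zero, or $L(t,u)\geq c|u_r|-g(t)$ for
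some $c>0$ and some integrable $g\geq0$.
\end{description}
The functionals $\cL$ and $\cN$ are the integrals of $L(t,u[\eta](t))$
and $\Lambda(t,u[\eta](t))$ over $[a,b)$. We call $\cL$ the
\emph{action}.

\begin{definition}
Let $a\leq s\leq t\leq b$ and $\varepsilon\geq0$. A variation
$\zeta\in\cV$ of finite action is an \emph{$\varepsilon$-extremal with
corners $s,t$} if $\cL[\zeta]\leq\cL[\eta]+\varepsilon$ for every
$\eta\in\cV$ such that
\begin{equation}
\label{corner}
J_s\eta=J_s\zeta,\qquad J_t\eta=J_t\zeta.
\end{equation}
For $\varepsilon=0$ we speak of a \emph{broken extremal}. A set
$\cZ\subset\cV$ of variations of finite action is a \emph{test family}
if, for all $s\leq t$, all $\varepsilon>0$ and all $\eta\in\cV$ of
finite action, it contains an $\varepsilon$-extremal $\zeta$ with
corners $s,t$ satisfying \eqref{corner}.
\end{definition}

By Lemma~\ref{lem:glue}, an $\varepsilon$-extremal may be compared with
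the variation that equals $\eta$ on $[s,t)$ and $\zeta$ elsewhere.
Therefore \eqref{corner} implies
\begin{equation}
\label{local}
\int_s^tL(\tau,u[\zeta])\Delta\tau\leq
\int_s^tL(\tau,u[\eta])\Delta\tau+\varepsilon.
\end{equation}
In the same way, each of the three arcs of a broken extremal minimizes
the action between its end states.

\begin{remark}
Test families always exist. If the minima are attained, one broken
extremal for each choice of corners and corner states is enough, so the
family depends on at most $nr(r+1)+2$ real parameters. This happens,
for example, when $L$ is lower semicontinuous in $u$ and
$L(t,u)\geq|v(t)u_i|^p$ for all $i\in S\setminus\{0\}$, with
$1<p<\infty$ and $1/v\in L^{p'}$. Indeed, along suitable convex
combinations of a minimizing sequence the functions $vu_i$ converge in
$L^p$ and almost everywhere. Integration from $b$ gives uniform
convergence of the states, and Fatou's lemma applies.
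\end{remark}

The core of the argument is a statement about finite chains. A
\emph{chain of width at most $d$} consists of
\begin{itemize}
\item real vector spaces $X_0,\ldots,X_N$ of dimension at most $d$,
with $X_0=X_N=\{0\}$;
\item real vector spaces $Y_1,\ldots,Y_N$ of any dimension, with linear
maps $y\mapsto y^-\in X_{k-1}$ and $y\mapsto y^+\in X_k$ on $Y_k$;
\item convex even functions $e_k:Y_k\to[0,\infty]$ with $e_k(0)=0$.
\end{itemize}
A \emph{segment} is a set of integers
$I=\langle s,t\rangle=\{s,\ldots,t\}$ with $0\leq s\leq t\leq N$. A
\emph{path} $x$ on $I$ consists of states $x(k)\in X_k$, $k\in I$, and
pieces $x_k\in Y_k$, $s<k\leq t$, such that $x_k^-=x(k-1)$ and
$x_k^+=x(k)$. For a path $x$ and numbers $\theta_k$ we write
\[
E_I(x)=\sum_{s<k\leq t}e_k(x_k),\qquad
\theta(I)=\sum_{s<k\leq t}\theta_k .
\]
A path on $\langle0,N\rangle$ is called \emph{full}, and the index $I$
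is then omitted. We constantly use that
\begin{equation}
\label{conv}
e_k(\alpha y+\beta y')\leq|\alpha|e_k(y)+|\beta|e_k(y')
\quad\mbox{if }|\alpha|+|\beta|\leq1.
\end{equation}

Let $\theta_1,\ldots,\theta_N>0$, $\Theta=\sum_k\theta_k$ and $K\geq1$.
A \emph{$K$-rule} for $(\theta_k)$ assigns to each segment $I$ and each
full path $z$ with $E(z)\leq\Theta$ a path $R_Iz$ on $I$ that has the
same states as $z$ at the two ends of $I$ and satisfies
\begin{equation}
\label{rule}
E_I(R_Iz/K)\leq E_I(z)+\theta(I).
\end{equation}
No linearity or continuity in $z$ is required.

\begin{lemma}
\label{lem:chain}
For $d\geq0$ and $K\geq1$ there is a constant $C=C(d,K)\geq1$ with the
following property. On a chain of width at most $d$, let $R$ be a
$K$-rule for $(\theta_k)$, and let $x$ be a full path with
$e_k(x_k)\leq\theta_k$ for all $k$. Then there are finitely many
segments $I_j$ and full paths $z_j$ such that:
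\begin{description}
\item[(a)] each $k$ belongs to at most $d$ of the segments $I_j$;
\item[(b)] $E(z_j)\leq\Theta$ for all $j$, and
$\sum_jE(z_j)\leq C\Theta$;
\item[(c)] for each $k$ there are numbers $c_{jk}$ with
$\sum_j|c_{jk}|\leq C$ and
\[
x(k)=\sum_{j:\,k\in I_j}c_{jk}\,(R_{I_j}z_j)(k).
\]
\end{description}
\end{lemma}

\begin{proof}
We use induction on $d$, for all $K$ simultaneously. If $d=0$, the
empty family works. Let $d\geq1$ and $C'=C(d-1,32K)$. Choose an integer
$Q\geq2$ so large that $\varepsilon=2/(Q-1)$ satisfies
\begin{equation}
\label{eps}
3K\varepsilon\,(1+64KC')\leq1/2.
\end{equation}
In particular $\varepsilon\leq1/4$.

\smallskip
\emph{Step 1: cutting off $x$.}
Call a segment $I=\langle s,t\rangle$ with $s<t$ \emph{soft} if it
carries a path $g$ such that
\[
g(s)=0,\qquad g(t)=x(t),\qquad E_I(g/Q)\leq\theta(I).
\]
Every segment $\langle s,N\rangle$ with $s<N$ is soft, since we can
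take $g=0$. Put $s_0=0$ and, while $s_i<N$, let $s_{i+1}$ be the least
$t>s_i$ for which $\langle s_i,t\rangle$ is soft. This gives
$0=s_0<\cdots<s_\nu=N$ and soft blocks $B_i=\langle s_i,s_{i+1}\rangle$
with paths $g^i$.

For $0\leq i<\nu$ let $f^i$ be the full path that is zero before $B_i$,
equals $g^i$ on $B_i$, and equals $x$ after $B_i$. Put $f^i=x$ for
$i<0$ and $f^i=0$ for $i\geq\nu$. For $0\leq i<\nu$ define
\[
\varphi^i=\frac1{2Q}\sum_{l=1}^Q\left(f^{i-l}-f^{i+l}\right).
\]
On $B_i$ we have $\varphi^i=x/2$. On a block $B_l$ with $0<|l-i|\leq Q$
we have $\varphi^i=\frac12(\beta x\pm g^l/Q)$ for some $\beta\in[0,1]$.
On the other blocks $\varphi^i=0$. By \eqref{conv},
\begin{equation}
\label{cutoff}
E(\varphi^i)\leq\Theta_i:=\sum_{|l-i|\leq Q}\theta(B_l)\leq\Theta,
\qquad\sum_i\Theta_i\leq(2Q+1)\Theta.
\end{equation}

The segments $\langle s_i,s_{i+1}-1\rangle$ partition
$\langle0,N-1\rangle$, and $x(N)=0$. Fix $i$ and write
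\[
I=\langle s,t\rangle=\langle s_i,s_{i+1}-1\rangle,\qquad
\varphi=\varphi^i,\qquad m=\theta(I)\leq\Theta_i.
\]
We include the pair $(I,\varphi)$ in our family. If $s=t$, then
$x(s)=2(R_I\varphi)(s)$, and nothing more is needed on $I$. Suppose
from now on that $s<t$. By the choice of $s_{i+1}$, the segment $I$ is
not soft.

\smallskip
\emph{Step 2: an almost conserved quantity.}
Let $U$ be the set of all families $y=(y_k)_{s<k\leq t}$, $y_k\in Y_k$,
with $\sum_ke_k(y_k)\leq m$. The pieces are not required to match.
Define a linear map $\partial$ with values in
$X_s\times\cdots\times X_t$ by $(\partial y)_k=y_k^+-y_{k+1}^-$, where
$y_s^+$ and $y_{t+1}^-$ are read as zero. The set $\partial U$ is
convex and symmetric. It does not contain $\omega=(0,\ldots,0,x(t)/Q)$,
because $I$ is not soft.

Hence there is a linear functional $\pi=(\pi_s,\ldots,\pi_t)$ with
$\pi(\omega)=1$ and $|\pi|\leq1$ on $\partial U$. Indeed, if $\omega$
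is outside the span of $\partial U$, we take $\pi$ to vanish on that
span. Otherwise the gauge of $\partial U$ is at least $1$ at $\omega$,
and we apply the Hahn-Banach theorem.

For $y\in Y_k$ put $h_k(y)=\pi_k(y^+)-\pi_{k-1}(y^-)$. Then
$\pi(\partial y)=\sum_kh_k(y_k)$. The set $U$ is invariant under a
change of sign of any one piece, so $\sum_k|h_k(y_k)|\leq1$ on $U$. By
\eqref{conv}, every family satisfies
\begin{equation}
\label{hbound}
\sum_k|h_k(y_k)|\leq\max\Big\{1,\ \frac1m\sum_ke_k(y_k)\Big\}.
\end{equation}
We draw two consequences. First, the nonnegative numbers
$\theta_k'=\sup_{y\in Y_k}\left(m|h_k(y)|-e_k(y)\right)$ satisfy
\begin{equation}
\label{young}
m|h_k|\leq e_k+\theta_k',\qquad\theta'(I)\leq m.
\end{equation}
Second, $\pi_k(x(k))$ has total variation at most $1$ on $I$ and equals
$Q$ at $k=t$. Thus $\pi_k(\varphi(k))\geq(Q-1)/2=1/\varepsilon$ for all
$k\in I$. For $\xi\in X_k$ we put
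\begin{equation}
\label{alpha}
\alpha_k(\xi)=\frac{\pi_k(\xi)}{\pi_k(\varphi(k))},\qquad
P_k\xi=\xi-\alpha_k(\xi)\varphi(k).
\end{equation}
Then $|\alpha_k(\xi)|\leq\varepsilon|\pi_k(\xi)|$, and $P_k$ is the
projection onto $\ker\pi_k$ along $\varphi(k)$.

\smallskip
\emph{Step 3: a chain of smaller width.}
Define the \emph{reduced chain}, indexed by $I$, as follows:
\begin{gather*}
\tilde X_s=\tilde X_t=\{0\},\qquad
\tilde X_k=\ker\pi_k\quad(s<k<t),\\
\tilde Y_k=\{y\in Y_k:\ y^-\in\tilde X_{k-1},\ P_ky^+\in\tilde X_k\},
\qquad\tilde e_k=e_k+m|h_k|.
\end{gather*}
Its end maps are $y\mapsto y^-$ and $y\mapsto P_ky^+$; the symbols
$y^\pm$ keep their original meaning. Since $\pi_k\neq0$, its width is
at most $d-1$. Put
\[
\theta_k''=e_k\big((R_I\varphi)_k/K\big),\qquad
\tilde\theta_k=\theta_k+\theta_k'+\theta_k''.
\]
By \eqref{rule} we have $\theta''(I)\leq2m$, and so
$\tilde\Theta:=\tilde\theta(I)\leq4m$.

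Let $v$ be a path of the original chain on a segment $I'\subset I$,
with $P_kv(k)=0$ for $k\in I'\cap\{s,t\}$. The pieces
\[
(Pv)_k=v_k-\alpha_{k-1}(v(k-1))\,\varphi_k
\]
form a reduced path $Pv$ on $I'$ with states $P_kv(k)$. Suppose that
$B>0$ and $|\pi_k(v(k))|\leq3B$ on $I'$. Then
$|\alpha_k(v(k))|\leq B$. Moreover $e_k(\varphi_k)\leq\theta_k/2$ for
$s<k\leq t$, and $\tilde e_k\leq2e_k+\theta_k'$ by \eqref{young}. Hence
\eqref{conv} gives
\begin{equation}
\label{proj}
\tilde e_k\left(\frac{(Pv)_k}{4B}\right)\leq
\frac12\,e_k\left(\frac{v_k}B\right)+\frac{\theta_k}4+\theta_k'.
\end{equation}

We apply this to the remainder $w=\varphi-R_I\varphi$, a path on $I$
with $w(s)=w(t)=0$. We have
$e_k(w_k/(2K))\leq(\theta_k+\theta_k'')/2$, and these numbers add up to
at most $3m/2$. By \eqref{hbound},
\begin{equation}
\label{piw}
|\pi_k(w(k))|\leq3K,\qquad k\in I.
\end{equation}
So \eqref{proj}, with $B=2K$, shows that the full reduced path
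$\tilde x=Pw/(8K)$ satisfies
$\tilde e_k(\tilde x_k)\leq\tilde\theta_k$.

\smallskip
\emph{Step 4: a rule on the reduced chain.}
Let $\tilde z$ be a full reduced path with
$\tilde E(\tilde z)\leq\tilde\Theta$. Put $\gamma_s=0$ and
$\gamma_k=\gamma_{k-1}+\alpha_k(\tilde z_k^+)$ for $s<k\leq t$. Since
$\pi_k(\tilde z_k^+)=h_k(\tilde z_k)$, we have
\[
|\gamma_k|\leq\varepsilon\tilde E(\tilde z)/m\leq4\varepsilon\leq1.
\]
Define the \emph{lift} $z$ of $\tilde z$ by
\[
8z_k=\begin{cases}
0,&k\leq s,\\
\tilde z_k+\gamma_{k-1}\varphi_k,&s<k\leq t,\\
\gamma_t\varphi_k,&k>t.
\end{cases}
\]
These pieces match, so $z$ is a full path of the original chain, and
$8z(k)=\tilde z(k)+\gamma_k\varphi(k)$ for $k\in I$. From \eqref{conv}
and \eqref{cutoff} we get
\begin{equation}
\label{lift1}
E(z)\leq\frac{\tilde E(\tilde z)}8
+\frac{\varepsilon\tilde E(\tilde z)}{8m}\,\Theta_i
\leq\frac{\Theta_i}{4m}\,\tilde E(\tilde z)\leq\Theta_i\leq\Theta
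\end{equation}
and, for every segment $I'\subset I$,
\begin{equation}
\label{lift2}
E_{I'}(z)\leq\frac{\tilde E_{I'}(\tilde z)+\theta(I')}8\leq m.
\end{equation}

By \eqref{lift1} the path $v=R_{I'}z$ is defined. At the two ends of
$I'$ it satisfies $P_kv(k)=\tilde z(k)/8$. We may therefore put
\[
\tilde R_{I'}\tilde z=8Pv,
\]
and this reduced path has the same end states as $\tilde z$.

Since $z(s)=0$ and $E_I(z)\leq m$, inequality \eqref{hbound} gives
$|\pi_k(z(k))|\leq1$ on $I$. Also $E_{I'}(v/K)\leq2m$ by \eqref{rule}
and \eqref{lift2}, so the total variation of $\pi_k(v(k))$ on $I'$ is
at most $2K$. As $v$ and $z$ agree at the left end of $I'$,
\begin{equation}
\label{piv}
|\pi_k(v(k))|\leq3K,\qquad k\in I'.
\end{equation}
Now \eqref{proj} with $B=K$, followed by \eqref{rule} and
\eqref{lift2}, yields
\[
\tilde E_{I'}\left(\frac{\tilde R_{I'}\tilde z}{32K}\right)
\leq\frac{E_{I'}(z)+\theta(I')}2+\frac{\theta(I')}4+\theta'(I')
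\leq\tilde E_{I'}(\tilde z)+\tilde\theta(I').
\]
Thus $\tilde R$ is a $32K$-rule for $(\tilde\theta_k)$.

\smallskip
\emph{Step 5: conclusion.}
Apply the induction hypothesis to $\tilde x$ and $\tilde R$. We obtain
segments $I_j\subset I$, reduced paths $\tilde z_j$, and coefficients
with $\sum_j|\tilde c_{jk}|\leq C'$. Let $z_j$ be the lift of
$\tilde z_j$, let $v_j=R_{I_j}z_j$, and add the pairs $(I_j,z_j)$ to
our family. For $k\in I$, property (c) of the reduced family reads
\[
P_kw(k)=64K\sum_{j:\,k\in I_j}\tilde c_{jk}P_kv_j(k).
\]
Hence $w(k)-64K\sum_j\tilde c_{jk}v_j(k)=\beta_k\varphi(k)$ for some
number $\beta_k$. Applying $\alpha_k$ and using \eqref{piw},
\eqref{piv} and \eqref{eps}, we find
\[
|\beta_k|\leq3K\varepsilon\,(1+64KC')\leq1/2.
\]
Since $w=\varphi-R_I\varphi$ and $x=2\varphi$ on $I$, it follows that
\[
x(k)=\frac2{1-\beta_k}\Big((R_I\varphi)(k)
+64K\sum_{j:\,k\in I_j}\tilde c_{jk}v_j(k)\Big).
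\]
This is (c) on $I$, with coefficients whose absolute values add up to
at most $4(1+64KC')$.

Each $k\in I$ lies in $I$ and in at most $d-1$ of the $I_j$, which
gives (a). By \eqref{lift1}, $E(z_j)\leq\Theta$ and
$\sum_jE(z_j)\leq\Theta_iC'\tilde\Theta/(4m)\leq C'\Theta_i$. Summing
over $i$ and using \eqref{cutoff}, we obtain (b) with the constant
$(1+C')(2Q+1)$. Both constants depend only on $d$ and $K$.
\hfill $\Box$
\end{proof}

\begin{theorem}[Decomposition into broken extremals]
\label{thm:dec}
There is a constant $C_1\geq1$, depending only on $r$ and $n$, with the
following property. Let $\T$ be any time scale, let $L$ satisfy (C),
and let $\cZ$ be a test family. Let $\eta\in\cV$ with
$\cL[\eta]\leq\kappa$, $0<\kappa<\infty$, and let $F\subset(a,b]$ be
finite. Then there are finitely many $\zeta_j\in\cZ$ such that
\[
\cL[\zeta_j]\leq\kappa,\qquad\sum_j\cL[\zeta_j]\leq C_1\kappa,
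\]
and, for every $\tau\in F$,
\[
J_\tau\eta=\sum_jc_j(\tau)J_\tau\zeta_j
\quad\mbox{with}\quad\sum_j|c_j(\tau)|\leq C_1.
\]
\end{theorem}

\begin{proof}
Write $F\cup\{a,b\}=\{t_0<\cdots<t_N\}$. Take $X_0=X_N=\{0\}$,
$X_k=J_{t_k}\cV$ for $0<k<N$, and $Y_k=\cV$. The end maps on $Y_k$ are
$J_{t_{k-1}}$ and $J_{t_k}$, except that $J_a$ is replaced by zero.
Recall that $J_b=0$ on $\cV$. Put
\[
e_k(\zeta)=\int_{t_{k-1}}^{t_k}L(t,u[\zeta])\Delta t .
\]
This is a chain of width at most $d=nr(r+1)/2$. By
Lemma~\ref{lem:glue}, the pieces of a full path $z$ can be glued into a
variation $\hat z\in\cV$ with $J_{t_k}\hat z=z(k)$ and
$e_k(\hat z)=e_k(z_k)$ for $k\geq1$.

Let $x$ be the full path all of whose pieces are $\eta/2$. Put
$\varepsilon=\kappa/(2N+2)$ and $\theta_k=e_k(\eta/2)+\varepsilon$.
Since $\cL[\eta/2]\leq\kappa/2$, we have
$\Theta+\varepsilon\leq\kappa$.

Given $I=\langle k,l\rangle$ and a full path $z$ with $E(z)\leq\Theta$,
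choose in $\cZ$ an $\varepsilon$-extremal $\zeta$ with corners
$t_k,t_l$ and the same states there as $\hat z$. Let $R_Iz$ be the path
that $\zeta$ induces on $I$. This is a $1$-rule: for $k<l$ inequality
\eqref{rule} follows from \eqref{local}, and for $k=l$ both of its
sides are zero. Moreover $\cL[\zeta]\leq E(z)+\varepsilon$.

Apply Lemma~\ref{lem:chain}, and let $\zeta_j$ be the element of $\cZ$
chosen for $(I_j,z_j)$. By (a) there are at most $d(N+1)$ indices $j$.
By (b), $\cL[\zeta_j]\leq\kappa$ and
$\sum_j\cL[\zeta_j]\leq(C(d,1)+d)\kappa$. Finally, (c) gives the
representation of $J_{t_k}\eta=2x(k)$. We may take $C_1=2C(d,1)+d$.
\hfill $\Box$
\end{proof}

We can now prove the result announced in the introduction, which is the
case $\Psi(x)=x$ of the following theorem.

\begin{theorem}[Test by extremals with two corners]
\label{thm:test}
There is a constant $C$, depending only on $r$ and $n$, with the
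following property. Let $\T$ be any time scale, let (C) and (G) hold,
and let $\cZ$ be a test family. Let $\Psi:[0,\infty)\to[0,\infty]$ be
finite near $0$, with $\Psi(0)=0$ and $\Psi(x)/x$ nondecreasing for
$x>0$. If
\[
\cN[\zeta]\leq\Psi(\cL[\zeta])\quad\mbox{for all }\zeta\in\cZ,
\]
then
\[
\cN[\eta/C]\leq\Psi(\cL[\eta])\quad
\mbox{for all $\eta\in\cV$ of finite action}.
\]
\end{theorem}

\begin{proof}
Let $\cL[\eta]\leq\kappa$ with $0<\kappa<\infty$. We shall prove that
\begin{equation}
\label{goal}
\cN[\eta/C_1]\leq C_1\Psi(\kappa).
\end{equation}
By convexity this gives $\cN[\eta/C_1^2]\leq\Psi(\kappa)$. The theorem
follows with $C=C_1^2$, on taking $\kappa=\cL[\eta]$, or on letting
$\kappa\to0$ if $\cL[\eta]=0$.

For $m\in\mathbb{N}$ put
\[
\Lambda_m(t,u)=\inf_{u'}\Big(\Lambda(t,u')
+m\sum_{i\in S,\,i<r}|u_i-u_i'|\Big).
\]
These functions are measurable in $t$ and $m$-Lipschitz in $u$, and
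they increase to $\Lambda$. Fix $m$, a number $\delta>0$, and a finite
set $W$ of right-scattered points of $[a,b)$. Choose points
$a=t_0<\cdots<t_N=b$ of $\T$, including those of $\sigma(W)$, such that
each set $D_k=D\cap[t_k,t_{k+1})$ has measure at most $\delta$. This is
possible because the measure of $D\cap(-\infty,x)$ is a continuous
function of the real variable $x$ that is constant on the gaps of $\T$.

Apply Theorem~\ref{thm:dec} with $F=\{t_1,\ldots,t_N\}$, and put
$c_j(a)=0$. Let $\tau(t)=\sigma(t)$ for $t\in W$ and $\tau(t)=t_k$ for
$t\in D_k$. On $W\cup D$ define
\[
\omega(t)=\sum_{i\in S,\,i<r}\Big|u_i[\eta](t)
-\sum_jc_j(\tau(t))\,u_i[\zeta_j](t)\Big|.
\]
By the first part of Lemma~\ref{lem:low}, $\omega=0$ on $W$. We claim
that
\begin{equation}
\label{err}
\int_D\omega(t)\Delta t\leq B\delta,
\end{equation}
with $B$ independent of $W$, $\delta$ and the points $t_k$.

This is trivial if $D$ has measure zero. Otherwise (G) bounds
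$\|\zeta^{\Delta^r}\|_1$ uniformly over all $\zeta\in\cV$ with
$\cL[\zeta]\leq\kappa$. By the conditions at $a$, the lower delta
derivatives of these $\zeta$ are uniformly bounded. Hence there is one
integrable function $g_1\geq0$ such that all of them satisfy
\[
\sum_{l=1}^r|\zeta^{\Delta^l}|\leq c^{-1}L(t,u[\zeta])+g_1(t).
\]
The variation $\eta-\sum_jc_j(t_k)\zeta_j$ and its delta derivatives of
order less than $r$ vanish at $t_k$. By the second part of
Lemma~\ref{lem:low}, almost everywhere on $D_k$ we therefore have
\[
\omega\leq\int_{t_k}^{t_{k+1}}\Big(\frac1cL(s,u[\eta])
+\frac{C_1}c\sum_jL(s,u[\zeta_j])+(1+C_1)g_1(s)\Big)\Delta s .
\]
Integrating over $D_k$ and summing over $k$ gives \eqref{err}, with
$B=(1+C_1^2)\kappa/c+(1+C_1)\|g_1\|_1$.

The Lipschitz property of $\Lambda_m$, hypothesis (C) and the bound
$\sum_j|c_j|\leq C_1$ give, on $W\cup D$,
\[
\Lambda_m(t,u[\eta]/C_1)\leq\sum_j\Lambda(t,u[\zeta_j])+m\,\omega(t).
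\]
Since $\cL[\zeta_j]\leq\kappa$ and $\Psi(x)/x$ is nondecreasing,
\[
\sum_j\cN[\zeta_j]\leq\sum_j\Psi(\cL[\zeta_j])
\leq\frac{\Psi(\kappa)}\kappa\sum_j\cL[\zeta_j]\leq C_1\Psi(\kappa).
\]
Consequently
\[
\int_{W\cup D}\Lambda_m(t,u[\eta]/C_1)\Delta t
\leq C_1\Psi(\kappa)+mB\delta .
\]
We let $\delta\to0$, then let $W$ exhaust the countable set of
right-scattered points, and finally let $m\to\infty$. Monotone
convergence gives \eqref{goal}.
\hfill $\Box$
\end{proof}

\begin{remark}
Under (C) and (G), consider \eqref{P} with zero boundary data and the
possibly nonconvex Lagrangian $L(t,u)-\Lambda(t,\lambda u)$. Let
$\lambda_\cV$ be the supremum of the $\lambda\geq0$ for which zero is a
global minimizer among variations of finite action. Let $\lambda_\cZ$
be the same supremum when only members of $\cZ$ compete.
Theorem~\ref{thm:test} says that
$\lambda_\cZ/C\leq\lambda_\cV\leq\lambda_\cZ$.
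\end{remark}

The first corollary allows a separate weight and a separate exponent
for each derivative in \eqref{P}.

\begin{corollary}
\label{cor:mixed}
Let $k\in S$, $k<r$, and $1\leq p_i\leq q<\infty$ for $i\in S$. Let $w$
and $v_i$ be measurable functions with values in $[0,\infty)$, with
$1/v_r\in L^{p_r'}$. Let $\cZ$ be a test family for
$L=\sum_{i\in S}|v_iu_i|^{p_i}$. If
\[
\big\|w\,\eta^{\sigma^{r-k}\Delta^k}\big\|_q\leq
A\sum_{i\in S}\big\|v_i\,\eta^{\sigma^{r-i}\Delta^i}\big\|_{p_i}
\]
holds for all $\eta\in\cZ$, then it holds for all $\eta\in\cV$ of
finite action, with $A$ replaced by $(r+1)CA$.
\end{corollary}

\begin{proof}
Hypothesis (G) is immediate if $p_r=1$, and follows from
$|u_r|\leq|v_ru_r|^{p_r}+v_r^{-p_r'}$ otherwise. Put
$\Lambda=|wu_k|^q$. If $\zeta\in\cZ$ and $x=\cL[\zeta]\leq1$, then each
norm on the right is at most $x^{1/p_i}\leq x^{1/q}$. So
Theorem~\ref{thm:test} applies with $\Psi(x)=((r+1)A)^qx$ for $x\leq1$
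and $\Psi(x)=\infty$ for $x>1$. If the sum of the norms of $\eta$ is at
most $1$, then $\cL[\eta]\leq1$, and we obtain
$\|wu_k[\eta]\|_q\leq(r+1)CA$. The general case follows by homogeneity.
\hfill $\Box$
\end{proof}

When only the highest derivative appears on the right, the extremals
are found by quadratures. This gives an explicit criterion for the
Hardy inequality with $2r$ boundary conditions. Let $n=1$ and
$S=\{0,r\}$. Let $h_l(t,s)$ now denote the Taylor monomials of $\T$
\cite{BP}, defined by $h_0=1$ and
$h_{l+1}(t,s)=\int_s^th_l(\tau,s)\Delta\tau$. Let $\mathcal{P}$ be the
span of the functions $h_l(b,\sigma(\cdot))$, $l<r$. For $\T=\R$ these
are the polynomials of degree less than $r$.

\begin{corollary}
\label{cor:hardy}
Let $1<p\leq q<\infty$, and let $w\geq0$ and $v>0$ be finite measurable
functions with $1/v\in L^{p'}$. Consider all functions $R$ on $[a,b)$,
not almost everywhere zero, with the following two properties:
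\begin{enumerate}
\item for some $s\leq t$, the restriction of $R$ to each of $[a,s)$,
$[s,t)$ and $[t,b)$ agrees with an element of $\mathcal{P}$;
\item $f_R=v^{-p'}|R|^{p'-1}\operatorname{sgn}R$ is orthogonal to
$\mathcal{P}$ on $[a,b)$.
\end{enumerate}
Extend $f_R$ by zero, and put (with $\sup\emptyset=0$)
\[
\zeta_R(\tau)=\int_a^\tau h_{r-1}(\tau,\sigma(s))f_R(s)\Delta s,\qquad
A=\sup_R\frac{\|w\,\zeta_R^{\sigma^r}\|_q}{\|R/v\|_{p'}^{p'-1}}.
\]
Then the best constant $M$ in
$\|w\,\eta^{\sigma^r}\|_q\leq M\|v\,\eta^{\Delta^r}\|_p$, for
$\eta\in\cV$ with finite right-hand norm, satisfies $A\leq M\leq CA$,
where $C$ depends only on $r$.
\end{corollary}

\begin{proof}
Put $f=\eta^{\Delta^r}$. Taylor's formula gives, for $l<r$,
\begin{gather*}
\eta^{\Delta^{r-1-l}}(\tau)=\int_a^\tau h_l(\tau,\sigma(s))f(s)\Delta s,\\
h_l(b,\cdot)=\sum_{i=0}^lh_i(b,\tau)\,h_{l-i}(\tau,\cdot).
\end{gather*}
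The values $\eta^{\sigma^j}(\tau)$, $j<r$, are determined by the
$\eta^{\Delta^l}(\tau)$, $l<r$, through the identity
$g^\sigma=g+\mu g^\Delta$. Hence variations correspond to integrable
functions $f$ orthogonal to $\mathcal{P}$, and prescribing $J_\tau\eta$
amounts to prescribing the moments of $f$ on $[a,\tau)$ against
$\mathcal{P}$. In particular $\zeta_R\in\cV$. Since
$\|vf_R\|_p=\|R/v\|_{p'}^{p'-1}$, we get $A\leq M$.

For $L=|vu_r|^p$, a broken extremal is obtained by minimizing
$\int|vf|^p$ on each of three intervals under finitely many continuous
linear constraints. The minimum is attained by reflexivity. By the
multiplier rule, $v^p|f|^{p-1}\operatorname{sgn}f$ agrees with an
element of $\mathcal{P}$ on each interval. So the functions $\zeta_R$,
together with zero, form a test family. If $A<\infty$,
Theorem~\ref{thm:test} with $\Lambda=|wu_0|^q$ and
$\Psi(x)=A^qx^{q/p}$ gives $M\leq CA$.
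\hfill $\Box$
\end{proof}

The constant $C$ does not depend on $[a,b]$, $c$ or $g$. Inequalities
for compactly supported variations on unbounded intervals, or with
weights singular at the ends, can therefore be tested in the same way
on each compact subinterval where (G) holds.

\begin{remark}
Three features of Theorem~\ref{thm:test} are essential. Take
$\T=\mathbb{Z}$, $r=1$, $a=0$ and $b=m+1$, and let $\chi$ be the
indicator of $\{1,\ldots,m\}$. In each of the following examples no
constant $C$ works for all $m$.
\begin{enumerate}
\item \emph{One corner is not enough.} Let
$L=|\eta^\Delta|+|\eta^\sigma|/m$ and $\Lambda=|\eta^\sigma|$. An
extremal with one corner vanishes away from that corner, so it
satisfies $\cN\leq\cL$. However, $\cL[\chi]=3$ and $\cN[\chi/C]=m/C$.

\item \emph{Evenness cannot be omitted.} Let $n=2$ and
$\ell(x)=x_1+2x_2$. Put $L=\ell(\eta)+\ell(\eta^\sigma)$ if $\eta$ and
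$\eta^\sigma$ lie in $[0,\infty)^2$ and, for $1\leq t<m$, have the same
sum of coordinates. Put $L=\infty$ otherwise, and let
$\Lambda=m|\eta_2^\sigma|$. The second coordinate of a broken extremal
vanishes away from its corners. If its coordinates add up to $s$, then
$\cN\leq2ms\leq\cL$. However, $\eta=(0,\chi)$ has $\cL[\eta]=4m$ and
$\cN[\eta/C]=m^2/C$.

\item \emph{The condition on $\Psi$ cannot be omitted.} Let
$L=\eta^2+(\eta^\sigma)^2$ and $\Lambda=|\eta^\sigma|$. Broken
extremals are supported on at most two points, so they satisfy
$\cN\leq\sqrt{\cL}$. However, $\cL[\chi]=2m$ and $\cN[\chi/C]=m/C$.
\end{enumerate}
\end{remark}


\end{document}
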